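# A Dichotomy for Repair Checking under Guarded Disjunctive Dependencies without Existential Quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

When the predicates of a database are closed, a *repair* is a maximal subset of the database that satisfies the dependencies. *Repair checking* asks whether a given subset is a repair. Its worst-case data complexity is known for the main classes of existential rules. We classify individual sets of dependencies. For every finite set of guarded disjunctive embedded dependencies without existential quantifiers, repair checking is in PTIME or coNP-complete, and an alternative that holds can be computed from the dependencies. Predicates may have any arity, and constants and inequalities are allowed. We also show that, unless PTIME = NP, the dichotomy fails if unguarded bodies are admitted, if existential heads with inequalities are admitted, and for weakly acyclic tuple-generating dependencies together with equality-generating dependencies.

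## 1. Introduction

*Consistent query answering* (Arenas, Bertossi, & Chomicki, 1999) evaluates queries over the repairs of a database that violates its constraints. If all predicates are closed, missing facts cannot be supplied, and repairs are obtained by deletion. Recognizing a repair is the basic subroutine of this approach: when it takes polynomial time, query entailment drops from $\Pi^p_2$ to coNP.

Marconi and Rosati (2024) determined the data complexity of these problems for all combinations of five classes of disjunctive embedded dependencies with inequalities. Their lower bounds say that *some* set in a class is hard. They do not say which sets are hard, and the answer is sensitive to small changes.

**Example 1.** Once a timetable is published, every exam must have one of three slots. Clashing exams may never share a slot:

$$\mathit{Pub}\wedge \mathit{Exam}(x)\to S_1(x)\vee S_2(x)\vee S_3(x),\qquad \mathit{Clash}(x,y)\wedge S_i(x)\wedge S_i(y)\to\bot .$$

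This set is acyclic, so repair checking is in $\mathrm{AC}^0$. Now add $S_i(x)\to\mathit{Pub}$ for each $i$. Let $D'$ list the exams and clashes, and let $D$ also contain $\mathit{Pub}$ and all slot facts. Then $D'$ is a repair of $D$ iff the clash graph is not 3-colourable. With two slots the problem is in PTIME, by reduction to 2-SAT. ▽

We prove two results.

- For every finite guarded set of dependencies without existential quantifiers, repair checking is in PTIME or coNP-complete, and the classification is effective (Theorem 3). A dichotomy for the *recoverability* problem of Marconi and Rosati follows for the same class, under Turing reductions (Corollary 2).
- Unless PTIME = NP, neither restriction can be dropped. There is also no dichotomy for weakly acyclic tuple-generating dependencies (TGDs) with equality-generating dependencies (EGDs), which answers the dichotomy question of Afrati and Kolaitis (2009) for repair checking (Theorem 4).

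The main obstacle is arity. Repair checking translates into a finite-domain constraint problem with one variable for each tuple of elements that occur together in a fact. Hardness does not translate back in the same way. A constraint instance may put many variables on the same tuple, whereas a database has room for one. We show that, after fixing a bounded set of elements, the information responsible for hardness can be moved to fresh elements. Ramsey's theorem for relational structures then turns the resulting gadgets into databases.

Sections 2 and 3 cover related work and preliminaries. Section 4 generalizes repair checking to complexes, and Section 5 relates complexes to databases. Section 6 proves the dichotomy, Section 7 shows its limits, and Section 8 concludes.

## 2. Related work

Repair checking under tuple deletion has been studied class by class by Chomicki and Marcinkowski (2005), Afrati and Kolaitis (2009), and ten Cate, Fontaine, and Kolaitis (2012). Mahmood et al. (2026) give recent bounds for related tasks. The closest work is that of Marconi and Rosati (2024), whose setting we adopt. They prove membership in PTIME for full non-disjunctive sets and coNP-completeness for the guarded class. Fontaine (2015) and Lutz and Wolter (2015) relate the classification of consistent query answering to constraint satisfaction problems (CSPs).

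The corresponding CSP questions ask for a nontrivial solution or for the minimality of a given one. They were classified for Boolean domains by Creignou and Hébrard (1997) and Kirousis and Kolaitis (2003). Nordh and Jonsson (2004) studied minimality on larger domains. We use the CSP dichotomy theorem of Bulatov (2017) and Zhuk (2020) as a black box.

Several techniques are borrowed.

- Shrinking domains with a solution of a derived instance is an idea of Maróti (2011).
- The last case of Lemma 4 adapts the familiar argument for abelian subtractive algebras (see Ursini, 1994).
- Our use of Ramsey theory follows the method of canonical functions (Bodirsky, Pinsker, & Tsankov, 2013; Bodirsky, Madelaine, & Mottet, 2021).
- The chains in Theorem 1 play the role of the signal senders of Burr, Erdős, and Lovász (1976).
- Making malformed inputs easy, as in Section 7, is standard in non-dichotomy proofs (e.g., Lutz, Seylan, & Wolter, 2019).

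## 3. Preliminaries

### 3.1 Databases, dependencies and repairs

A *database* is a finite set of facts. A *dependency* is a sentence $\forall\mathbf x\,(\gamma\to q)$. The body $\gamma$ is a conjunction of atoms and inequalities in which every variable occurs in an atom. The head $q$ is $\bot$ or a union of safe conjunctive queries with inequalities. A dependency is *guarded* if one body atom contains all body variables, and *existential-free* if its head has no quantifier. An EGD $\gamma\to x=y$ is read as $\gamma\wedge x\ne y\to\bot$.

Let $\Sigma$ be a finite set of dependencies. Databases use only the predicates of $\Sigma$. A database is *consistent* if it satisfies $\Sigma$, and a *repair* of $D$ is a maximal consistent subset of $D$. For fixed $\Sigma$ and input $(D,D')$:

- *repair checking* asks whether $D'$ is a repair of $D$, and is in coNP;
- *recoverability* asks whether some consistent $D''$ satisfies $D'\subseteq D''\subseteq D$, and is in NP.

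Reductions are polynomial-time many-one unless stated otherwise.

### 3.2 Known results

An operation $c$ is *idempotent* if $c(a,\dots,a)=a$. It is *cyclic* if it is invariant under cyclic shifts of its arguments.

**Fact 1** (Bulatov & Jeavons, 2001; Barto & Kozik, 2012). Let $p$ be prime. An idempotent algebra with fewer than $p$ elements has a cyclic term of arity $p$, or has a subalgebra that maps homomorphically onto a two-element algebra whose operations are all projections.

**Fact 2** (Bulatov, 2017; Zhuk, 2020). Fix finitely many finite algebras, each with one idempotent cyclic operation of the same arity $p\ge2$. Consider CSP instances whose variables range over these algebras and whose unary and binary constraints are preserved by the operations. A solution can be found in polynomial time if one exists.

This is the usual statement applied to the disjoint union of the algebras, with one extra element as the value on mixed tuples.

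**Fact 3** (Nešetřil & Rödl, 1983; with constants, Bodirsky et al., 2013). Let $\mathcal K$ be a class of finite linearly ordered structures over a finite relational signature, defined by forbidden induced substructures. Assume that any two elements of a forbidden structure occur together in a tuple of a relation other than the order. For every $Z\in\mathcal K$, every tuple $e$ in $Z$ and all $k,r$, there is $Z'\in\mathcal K$ containing $e$ with the following property. Every $k$-colouring of the subsets of $Z'$ of size at most $r$ depends, on some induced copy of $Z$ that fixes $e$, only on the isomorphism type of the subset over $e$.

**Fact 4** (Erdős & Rado, 1950). For all $p,\ell$ there is $n$ with the following property. For every function $\tau$ on increasing $p$-tuples from $\{1,\dots,n\}$, there are an $\ell$-element set $S$ and a set of positions such that two increasing tuples from $S$ have the same $\tau$-value iff they agree at those positions.

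**Fact 5** (Grädel, 1999). Every satisfiable sentence of the guarded fragment with equality has a finite model.

## 4. Repairs over complexes

In Sections 4–6, $\Sigma$ is a fixed finite set of guarded existential-free dependencies, and $r$ is the maximum arity of its predicates.

**Definition 1 (Complex).** A *complex* is a finite set of *cells*. Each cell $y$ has a size $|y|\le r$ and, for every $I\subseteq\{1,\dots,|y|\}$, a *face* $y|I$ of size $|I|$. The full face of $y$ is $y$, and a face of $y|I$ is the face of $y$ at the corresponding subset of $I$. Cells of size 1 are *vertices*, and $y|\{i\}$ is the $i$-th vertex of $y$. A complex is

- *connected* if it has exactly one cell of size 0;
- *simple* if it is connected, the vertices of each cell are distinct, and different cells have different vertex sets;
- *ranked* if its vertices carry integers that strictly increase along every cell.

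Every complex is a disjoint union of connected ones. The *star* of a cell $z$ is the set of cells having $z$ as a face. A complex *over* $Y$ is a complex with a map to $Y$ that preserves sizes and faces.

A *fact* of a complex is a pair $(y,\alpha)$, where $\alpha$ is an atom whose variables are exactly $x_1,\dots,x_{|y|}$ and whose constants occur in $\Sigma$. For a set $F$ of facts, $F[y]$ collects the atoms at all faces of $y$, renamed according to their positions. We read $F[y]$ as a database in which the variables are distinct new constants.

**Definition 2 (Instance).** An *instance* is a complex with sets of facts $D'\subseteq D$ such that every $D'[y]$ is consistent. A *value* at $y$ is a set $d\subseteq D[y]\setminus D'[y]$ such that $D'[y]\cup d$ is consistent. The empty value is written $0$. A *solution* assigns a value $s(y)$ to each cell so that $s(y|I)$ is the restriction of $s(y)$ to the positions $I$.

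Restrictions of values are values, because $\Sigma$ is existential-free. Solutions can also be viewed as sets of facts, and the zero assignment is always a solution.

Simple instances are ordinary pairs of databases. Given a consistent $D'\subseteq D$, order the constants that do not occur in $\Sigma$. Take as cells the empty set and the sets of such constants that occur together in a fact. A violation of a dependency involves only constants of $\Sigma$ and of the guard, so it is visible in a single cell. Hence *$D'$ is a repair of $D$ iff the instance has no nonzero solution*. The same holds for the pair of databases described by any simple instance.

Let $X$ be a simple instance. An *instance over $X$* is a complex over $X$ that inherits $D'$ and $D$, except that some facts of $D\setminus D'$ may be *forbidden*, that is, removed from $D$. Forbidding facts lets us force a cell to be $0$, or to be contained in a given value.

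Instances over $X$ can be *glued* by identifying cells with the same image in $X$, together with their faces. A fact is then forbidden if any of its copies is. The *colours* of a cell are the vertices of its image in $X$.

Fix a bound $N\geq 2$ on the number of values at a cell, and a prime $p>N$.

**Definition 3 (Fixed-point property).** A *switch* is an instance $Y$ over a simple instance $X$, with a cell $m$ and a value $\mu\neq0$, such that nonzero solutions exist and all of them take the value $\mu$ at $m$. A *rotation* of $Y$ is an automorphism $\sigma$ with $\sigma^p=\mathrm{id}$ that preserves images in $X$ and forbidden facts. We say that $\Sigma$ has the *fixed-point property* if every rotation of every switch fixes some nonzero solution.

## 5. Covers

This section provides the passage between complexes and simple complexes. Both bounds use it.

A *local problem* on a complex $Y$ has a finite set of labels containing $0$. For each cell, it specifies the admissible ways of labelling the faces of that cell, and the all-zero way must be admissible. A *solution* is a labelling of the cells that is admissible everywhere. Every complex over $Y$ inherits the problem. Instances are examples of local problems.

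**Lemma 1.** *Given a local problem on a connected complex $Y$ and a simple ranked complex $Z$ over $Y$, one can compute a simple complex $\widehat Y$ that maps onto $Y$ and has the following properties.*

*(a) Every labelling of $\widehat Y$ is homogeneous on some copy of $Z$: there, the label of a cell depends only on its image in $Y$.*

*(b) For every nonzero solution $s$ of $\widehat Y$ there is a cell $y_0$ of $Y$ as follows. From any ranked complex $J$ over $Y$ with a cell over $y_0$, one can compute in polynomial time a cell $z$ and a nonzero solution $t$ of $J$ that vanishes outside the star of $z$.*

*(c) In (b), for any $y_1,y_2$ in the star of $z$, there are cells $\hat y_1,\hat y_2$ of $\widehat Y$ with the same images in $Y$ and with $s(\hat y_i)=t(y_i)$. They share exactly the vertices corresponding to $z$, and every cell with all its vertices in $\hat y_1\cup\hat y_2$ is a face of one of them.*

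*Proof.* Let $\mathcal K$ be the class of simple complexes over $Y$ with a linear order on the vertices that increases along cells. With one relation for each cell of $Y$ of positive size, Fact 3 applies to $\mathcal K$. Members of $\mathcal K$ can be amalgamated *freely* over a common induced part, by adding no cells and extending the orders.

For each cell $w$ of $Y$, let $e_w\in\mathcal K$ consist of one cell over $w$ and its faces. Let $U_w\in\mathcal K$ contain, over $e_w$, an induced copy of every member of $\mathcal K$ that contains $e_w$ and has at most $3r$ vertices. Apply Fact 3 to $(U_w,e_w)$ to get $U'_w$, and to $Z$ with the empty tuple to get $Z'$.

We require $\widehat Y$ to be a simple complex over $Y$ containing $Z'$, in which every cell over any $w$ plays the role of $e_w$ in an induced copy of $U'_w$. No global order is required. Repeated free amalgamation gives a possibly infinite such complex. The requirement is expressible in the guarded fragment, with a fresh predicate guarding each copy. By Fact 5 a finite $\widehat Y$ exists, and it can be found by search. It maps onto $Y$ and satisfies (a).

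Now let $s(e)\ne0$, with $e$ over $w$. There is an ordered induced copy $U$ of $U_w$ in which the label of a cell depends only on its type over $e$. The *root* of a cell $g$ of $U$ consists of the vertices of $g$ that lie in $e$, or lie in a cell contained in $g\cup e$ but not in $g$.

Among the cells of $U$ with nonzero label, choose $g$ with $|g\cap e|$ least, and subject to this with a smallest root $R$. Let $y_0$ be the image of $g$.

Given a cell $y$ of $J$ over $y_0$, let $z$ be its face at the positions of $R$. Place the ranks of $J$ and the vertices of $e\cup g$ in one linear order, so that the ranks of $y$ coincide with the vertices of $g$ and there are no other coincidences.

For $y'$ in the star of $z$, let $C(y')$ be the free amalgam, over $R$, of the part of $U$ induced by $e\cup R$ and a copy of $y'$ with its faces. Order it as just described. It embeds in $U$ over $e$, so its cells receive well-defined admissible labels. Let $t(y')$ be the label of $y'$ in $C(y')$, and let $t$ be $0$ outside the star. By the definition of the root, $y$ has the type of $g$, so $t(y)\neq0$.

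To see that $t$ is a solution, consider a face $h$ of $y'$ in $C(y')$. There are three cases.

- If $h$ contains $R$, its label is $t(h)$ by construction.
- If $h$ omits a vertex of $g\cap e$, then $|h\cap e|<|g\cap e|$, so its label is $0$.
- Otherwise $h$ contains $g\cap e$ but not $R$. A cell within $h\cup e$ that meets $h\setminus R$ is a face of $y'$, and hence of $h$. So the root of $h$ is a proper subset of $R$, and its label is $0$.

Thus $t$ is admissible on the star. Cells outside the star have only zero faces. The value $t(y')$ is read from a fixed table after comparing ranks with those of $y$, which proves (b). For (c), embed in $U$ the free amalgam of $C(y_1)$ and $C(y_2)$ over $e\cup R$. ∎

We call $\widehat Y$ a *cover* of $Y$.

## 6. Repair checking

### Lower bounds

Suppose that a rotation $\sigma$ of a switch $(Y,m,\mu)$ over $X$ fixes no nonzero solution. Components not containing $m$ have only the zero solution, so we may assume that $Y$ is connected. Order the vertices of $X$ and relist the vertices of all cells accordingly. Every complex over $X$ is then ranked by its colours.

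Write $[v]$ for the $\sigma$-orbit of a cell $v$. The orbits form a complex over $X$. Put

$$V_{[v]}=\{s(v): s\text{ is a nonzero solution of }Y\}.$$

This is well defined because $\sigma$ permutes the nonzero solutions.

A *contraction* is a family of maps $\rho:V_w\to V_w$ that commutes with restrictions and satisfies $\rho(d)\subseteq d$. Fix a pointwise minimal contraction $\rho$, so that $\rho\rho=\rho$. Let $T$ be the set of solutions $\rho s$ with $s$ nonzero. All of them take the value $\mu$ at $m$.

For a set $P$ of colours, write $s\sim_P t$ if $s$ and $t$ agree on every cell whose colour set does not properly contain $P$. Let $Y_P^n$ be the instance over $X$ with cells

$$([v],t_1(v),\dots,t_n(v)),\qquad t_1\sim_P\dots\sim_P t_n\text{ in }T.$$

Faces are taken componentwise, and forbidden facts are inherited from $v$. A cell $(w,d,\dots,d)$ is *diagonal*, and we identify it with $(w,d)$. Every cell whose colour set does not properly contain $P$ is diagonal.

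A *$P$-polymorphism* is a solution $f$ of some $Y_P^n$ with $f(w,d,\dots,d)=d$ and $\rho f=f$. Let $K$ be the instance formed by the diagonal cells, with $(w,d)$ forced to be contained in $d$.

**Lemma 2.**

*(i) A nonzero solution of $Y_P^n$ takes the value $\mu$ at $([m],\mu)$, and a value in $V_w$ at every cell $(w,\mathbf d)$.*

*(ii) The $P$-polymorphisms include the projections and are closed under composition.*

*(iii) The only nonzero solution of $K$ is $(w,d)\mapsto d$.*

*Proof.* Each tuple $t_1\sim_P\dots\sim_Pt_n$ gives a map $Y\to Y_P^n$ that sends $m$ to $([m],\mu)$. The images of these maps cover $Y_P^n$, and solutions pull back along them. If one pullback is nonzero, the value at $([m],\mu)$ is $\mu$, so all pullbacks are nonzero. This gives (i).

The pullback of a $P$-polymorphism belongs to $T$ and is $\sim_P$-equivalent to $t_1$. Hence compositions are defined, which gives (ii).

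If $h$ is a nonzero solution of $K$, then by (i) $h\rho$ is a contraction below $\rho$. So $h\rho=\rho$, which gives (iii). ∎

Take a cover $\widehat K$ and an inclusion-minimal nonzero solution $\kappa$ of it. Forbid all facts outside $D'\cup\kappa$. This gives a simple instance $K^*$ whose only solutions are $0$ and $\kappa$.

Apply Lemma 1(b) to $\kappa$ with $J=K$. By Lemma 2(iii), there is a cell $z_0$ of $K$ whose star contains every $(w,d)$ with $d\ne0$. Let $P_0$ be its colour set. Since $z_0$ is a face of $([m],\mu)$, all members of $T$ agree on the orbit underlying $z_0$. They vanish on all other cells whose colour sets do not properly contain $P_0$. Thus all members of $T$ are $\sim_{P_0}$-equivalent.

The next lemma says that hardness is carried by information that survives the replacement of any colour outside a set $P$.

**Lemma 3.** *There are a set $P\supseteq P_0$ of colours, an orbit $w$, a set $B\subseteq V_w$ and a surjection $\beta:B\to\{0,1\}$ such that:*

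*(i) for every $\mathbf d\in B^n$, $(w,\mathbf d)$ is a cell of $Y_P^n$, and every $n$-ary $P$-polymorphism $f$ has an index $\xi(f)$ such that $f(w,\mathbf d)\in B$ and $\beta(f(w,\mathbf d))=\beta(d_{\xi(f)})$ for all such $\mathbf d$;*

*(ii) if $u\notin P$ and two $n$-ary $P$-polymorphisms agree on all cells without the colour $u$, then they have the same index.*

*Proof.* There is no cyclic $P_0$-polymorphism of arity $p$. Applied to the $p$ rotations of a member of $T$, it would give a nonzero solution fixed by $\sigma$. Choose $P\supseteq P_0$ maximal such that there is no cyclic $P$-polymorphism of arity $p$.

For each $\sim_P$-class $C$ and each cell $v$, the $P$-polymorphisms make $\{t(v):t\in C\}$ an idempotent algebra with at most $N$ elements. Suppose that $f$ is cyclic on some of these algebras and $g$ is cyclic on another. Then $g$ applied to the $p$ shifts of $f$ is cyclic on all of them. So one of the algebras has no cyclic term of arity $p$, and Fact 1 gives (i). Fix $b_0,b_1\in B$ with $\beta(b_i)=i$.

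Suppose that (ii) fails for $u$, and let $Q=P\cup\{u\}$. After identifying arguments, we have binary $f,f'$ with indices $1,2$ that agree on the cells without $u$. They differ at $y=(w,b_0,b_1)$, so $y$ has a face $q$ with colour set $Q$.

Let $f''$ equal $f'$ on the star of $q$ and $f$ elsewhere. It is a $P$-polymorphism, because $f$ and $f'$ agree wherever a colour of $Q$ is missing. Its value at $y$ shows that its index is 2. Therefore it differs from $f$ at $(w,b_1,b_0)$, and this cell must also lie in the star of $q$. Hence $q$ is diagonal. So $f$ and $f''$ agree on all cells whose colour sets do not properly contain $Q$.

By induction, for every $n$ there are $n$-ary $P$-polymorphisms $f_1,\dots,f_n$ that agree on those cells and have $\xi(f_i)=i$. For the step, take $f(f_i(\mathbf x),x_{n+1})$ for $i\le n$, and $f''(f_1(\mathbf x),x_{n+1})$.

By the maximality of $P$, there is a cyclic $Q$-polymorphism $c$ of arity $p$. Each $c(f_{i_1},\dots,f_{i_p})$ is defined and is a $P$-polymorphism. Call its index $\tau(i_1,\dots,i_p)$. For $I\subseteq\{1,\dots,n\}$, let $\mathbf d_I$ have $b_1$ on $I$ and $b_0$ elsewhere, and put $\chi_I(i)=f_i(w,\mathbf d_I)$. Then $\beta(\chi_I(i))=1$ iff $i\in I$, and

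$$\tau(i_1,\dots,i_p)\in I\iff\beta\big(c(w,\chi_I(i_1),\dots,\chi_I(i_p))\big)=1.\tag{1}$$

For any set $S$, the restriction of $\chi_I$ to $S$ thus determines $I\cap\tau(S^p)$. As $I$ is arbitrary, $|\tau(S^p)|\le|S|\log_2N$.

Take $\ell$ large, and take $n$ and $S$ from Fact 4. If $\tau$ depended on two or more positions, it would take $\Omega(\ell^2)$ values. So on increasing tuples from $S$ it is determined by a single position $j$.

Split $S$ into consecutive pairs, and let $I$ contain the second element of each pair. For large $\ell$, some $p$ pairs have the same $\chi_I$-values $(a,b)$, where $\beta(a)\ne\beta(b)$. Choosing one element from each of these pairs realizes every word of $\{a,b\}^p$ by an increasing tuple.

By (1), $\beta\circ c$ depends on such words only through the $j$-th letter. Being cyclic, it is constant on them. This contradicts the idempotence of $c$. ∎

**Theorem 1.** *If $\Sigma$ lacks the fixed-point property, then repair checking is coNP-hard.*

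*Proof.* We reduce 3-colourability to the existence of a nonzero solution of a simple instance.

*Links.* By Lemma 3(i), the colour set of $w$ properly contains $P$, and all cells $(w,\mathbf d)$ with entries in $B$ have the same face $z$ with colour set $P$. This face is diagonal. Since $B$ contains a nonzero value, $z_0$ is a face of $z$.

The *link* of $z$ is its star, viewed as a connected complex by deleting the positions of $z$. Let $G$ and $H$ be the links of $z$ in $Y_P^3$ and $Y_P^6$.

Index the six coordinates by the pairs $(i,j)$ of distinct elements of $\{1,2,3\}$. The maps $\mathbf d\mapsto(d_i)_{(i,j)}$ and $\mathbf d\mapsto(d_j)_{(i,j)}$ give two copies of $G$ in $H$.

Let $u_1,\dots,u_k$ be the colours outside $P$. From each of the two copies $G_0$, grow a chain $G_1,\dots,G_k$ of new copies of $G$, in which $G_j$ is glued to $G_{j-1}$ along the cells without $u_j$. Call the result $E$, and call the last copies of the two chains its *ends*.

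The ends share no vertex. A cell of $G_j$ with all its vertices in $G_k$ uses only the colours $u_1,\dots,u_j$, so it belongs to $G_k$. Hence every cell with all its vertices in the ends belongs to one end.

Let $Z$ be a complex over $G$, $H$ or $E$. Let $z*Z$ be the complex whose cells are the unions of a face of $z$ with a cell of $Z$. It is an instance over $X$, and it is simple if $Z$ is.

A cell of $z*Z$ is *fixed*, with *prescribed value* $d$, if it comes from a diagonal cell with entry $d$. All cells not properly containing $z$ are fixed. A solution is *on* if it takes the prescribed values on the fixed cells, and *off* if it vanishes on them. Both kinds can be viewed as labellings of $Z$, and the off solutions form a local problem.

*The gadgets have two properties.* First, all off solutions of $G$, $H$ and $E$ are zero. An off solution of $G$ or $H$ extends by zero to a solution of $Y_P^n$ that vanishes on the diagonal, so Lemma 2(i) applies. The complex $E$ is a union of copies of $G$ and $H$.

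Second, extend an on solution of $G$ or $H$ by the first projection outside the star of $z$, and apply $\rho$. This gives a $P$-polymorphism, whose index we call the index of the solution.

For an on solution of $E$, the index on $H$ is a pair $(i,j)$. By Lemma 3(i), the two copies of $G$ in $H$ have indices $i$ and $j$. By Lemma 3(ii), the index is constant along each chain. So the ends have different indices. Conversely, any two different projections on the ends extend to an on solution of $E$.

*The reduction.* We take covers for the off problem, with all possible values as labels. Choose a cover $\widehat E$ for which Lemma 1(a) holds with a complex mapping onto $E$. Let $Z_1,Z_2$ be the preimages of the ends. Choose a cover $\widehat G$ for which Lemma 1(a) holds with $Z_1\cup Z_2$. These complexes do not depend on the input.

Given a nonempty loop-free graph, take a copy $\widehat G_a$ for each vertex $a$, with all copies sharing the cell of size 0. For each edge $ab$ and each pair of embeddings $Z_1\to\widehat G_a$ and $Z_2\to\widehat G_b$ over $G$, glue in a new copy of $\widehat E$. Every added cell has a new vertex, so the resulting complex $Z$ is simple.

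Form $z*Z$. Add a copy $m^*$ of $([m],\mu)$, with its faces, that meets $z*Z$ exactly in $z_0$. Then treat each fixed cell $y$ as follows.

- If $y$ does not contain $z_0$, its prescribed value is $0$, and we force it to be $0$.
- Otherwise, Lemma 1(c) gives two cells of $K^*$ on which $\kappa$ takes the prescribed value of $y$ and the value $\mu$. Glue a new copy of $K^*$ to $y$ and $m^*$ along these cells.

By Lemma 1(c) the result is still simple. Its size is linear in the graph.

*Correctness.* A 3-colouring gives a nonzero solution: use the corresponding projections on the gadgets and $\kappa$ on the copies of $K^*$.

Conversely, take a nonzero solution. All copies of $K^*$ share $m^*$, and there is at least one copy, attached at $y=z_0$. So either all carry $0$ or all carry $\kappa$.

In the first case the solution is off, and it is nonzero on a copy of $\widehat G$ or $\widehat E$. Lemma 1(b) then gives a nonzero off solution of $G$ or $E$, which is impossible.

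So the solution is on. In each $\widehat G_a$, choose a homogeneous copy of $Z_1\cup Z_2$. It defines an on solution $h_a$ of $G$. For an edge $ab$, apply Lemma 1(a) to the copy of $\widehat E$ attached to the chosen copies of $Z_1$ and $Z_2$. This gives an on solution of $E$ with ends $h_a$ and $h_b$. Their indices differ, so the indices of the $h_a$ form a 3-colouring. ∎

### Upper bounds

A *list system* $L$ on an instance assigns to each cell $y$ a set $L_y$ of values containing $0$, so that restrictions of listed values are listed. It is *trivial* if all lists are $\{0\}$. The instance $L^n$ has cells $(y,\mathbf d)$ with $\mathbf d\in L_y^n$, and inherits its facts from $y$.

An $n$-ary *operation* on $L$ is a solution $f$ of $L^n$ that vanishes on all-zero tuples. We often omit $y$, and use the following terms.

- The *image* of $f$ is the list system formed by its values. If it lies within $L$, then $f$ is a *polymorphism*.
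- The *diagonal* of $f$ is $f^\Delta(a)=f(a,\dots,a)$. Its $i$-th *axis* is obtained by setting all arguments except the $i$-th to $0$.
- The *support* of $f$ is the set of cells where it is nonzero.
- $f$ is *absorbing* if it vanishes whenever some argument is $0$.

If $h$ is an operation on the image of $f$, let $h\star f=h(f(\mathbf x_1),\dots,f(\mathbf x_k))$, with disjoint tuples of variables. It has the same image as $h$, and it is absorbing if $h$ and $f$ are.

**Definition 4 (Certificate).** A *certificate* for $L$ is either

- (A) a nonzero unary operation $e$ on $L$, a list system $M$ containing its image, and an idempotent cyclic polymorphism of $M$ of arity $p$; or
- (B) a nonzero operation on $L$ of arity $k$, with $2\le k\le N$, that vanishes on all tuples with a zero or a repeated entry.

**Lemma 4.** *If $\Sigma$ has the fixed-point property, then every nontrivial list system on a simple instance has a certificate.*

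*Proof.* Consider either all nonzero operations, or only the absorbing ones. Say that a list system *reaches* its images under these operations. This is a preorder on the finitely many nontrivial list systems.

From any of them we can therefore reach a system that is reached back from everything it reaches. In its equivalence class, choose $M$ with the fewest values, and then with the least total size of values. Call $M$ *final*.

On a final system, every nonzero unary operation $e$ is injective on each list, and it is the identity if $e(a)\subseteq a$ for all $a$. Consequently, a polymorphism with nonzero diagonal becomes idempotent after composition with a power of its diagonal.

Assume that $L$ has no certificate (B). Then every nonzero absorbing operation on $L$ has nonzero diagonal. Otherwise, take a tuple in its support with the fewest distinct entries, and identify the arguments that are equal there. The result would be a certificate (B).

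Let $M$ be final for absorbing operations and reached from $L$ by $f$. If $h$ is a nonzero absorbing operation on $M$, then $h\star f$ has nonzero diagonal, so $h^\Delta\neq0$.

*Case 1: $M$ has a nonzero absorbing operation of arity at least 2.* Compose it with an absorbing operation leading back to $M$. After making the result idempotent and identifying arguments, we have a binary idempotent absorbing polymorphism. Iteration gives one of arity $p$.

In $M^p$, force all tuples with a zero entry to be $0$, and each $(a,\dots,a)$ to be contained in $a$. Nonzero solutions exist, and all have the identity as diagonal. So this instance is a switch, and shifting coordinates is a rotation. We obtain a nonzero cyclic absorbing operation $h$.

Let the absorbing operation $g$ lead from the image of $h$ back to $M$. Since $g\star h$ has nonzero diagonal, so does the cyclic polymorphism $g^\Delta h$. Together with $f^\Delta$, this gives a certificate (A).

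*Case 2: there is no such operation.* Then every nonzero operation on $M$ has a nonzero axis. Indeed, setting as many arguments as possible to $0$ while keeping it nonzero leaves an absorbing operation. Every image of $M$ inherits this property, because the axes of $h\star g$ are composites of axes of $h$ and $g$.

Let $M'$ be final for all operations and reached from $M$. A nonzero axis of the operation reaching it is injective. Composing this axis with $f^\Delta$ gives a nonzero unary operation from $L$ into $M'$. It remains to find a cyclic polymorphism of $M'$ of arity $p$ with nonzero diagonal. We use the following observation.

(†) For every nonzero operation $h$ on $M'$, there is a unary operation $u$ on its image such that $uh$ is a nonzero polymorphism.

To see this, let $g$ lead back to $M'$. Then $g\star h$ has a nonzero axis, so some axis of $g$ serves as $u$.

Suppose first that every nonzero operation on $M'$ has nonzero diagonal. Forcing each $(a,\dots,a)$ to be contained in $a$ makes $(M')^p$ a switch, with the projections among its solutions. The fixed-point property and (†) finish this case.

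Otherwise, (†) gives a nonzero polymorphism with zero diagonal. Put $x$ on a nonzero axis and $y$ in all other arguments, and compose with the inverse of that axis. This gives a polymorphism, written $x-y$, with

$$x-0=x,\qquad x-x=0 .$$

If polymorphisms $g,h$ have the same axes, then $g-h$ and $h-g$ have zero axes, so they vanish. Therefore *polymorphisms with the same axes have the same support*.

The map $\nu(y)=0-y$ is nonzero, since otherwise $x-(x-y)$ would have zero axes and nonzero diagonal. So $\nu$ is invertible. Define

$$x+y=x-\nu^{-1}(y),\qquad \mathit{sum}(x_1,\dots,x_p)=x_1+(x_2+(\cdots+x_p)).$$

All axes of $\mathit{sum}$ are the identity, so its support $\Omega$ is invariant under shifts. Moreover, $\mathit{sum}(a,\dots,a)\ne0$ for $a\ne0$. Otherwise $0$ would have period $p$ under $y\mapsto a+y$, in a list with fewer than $p$ elements.

In $(M')^p$, force the cells outside $\Omega$ to be $0$, and each $(0,\dots,a,\dots,0)$ to be contained in $a$. Then $\mathit{sum}$ is a solution. We claim that all axes of a nonzero solution are nonzero.

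If not, (†) gives a polymorphism supported in $\Omega$ with a zero axis $i$ and a nonzero axis $j$. Set the other arguments to $0$. By comparison of axes, the result is nonzero whenever $x_j\ne0$. But the corresponding restriction of $\mathit{sum}$ is $x+y$, which vanishes at $(\nu^{-1}(a),a)$ for $a\neq0$. This contradicts the containment of the support in $\Omega$.

So all axes of a nonzero solution are the identity, and we again have a switch. The fixed-point property and (†) give a nonzero cyclic polymorphism. Its axes all equal one bijection. It therefore has support $\Omega$, and hence nonzero diagonal. ∎

Certificates must also be found efficiently, and on instances that are not simple. The *type* of a cell $y$ consists of $D'[y]$, $D[y]$ and the lists at its faces. Types form a finite complex.

Certificates can be expressed as a local problem on this complex. The label of a cell records the tables at that cell for a certificate (A), and for a certificate (B) of each arity, any of which may be zero. Admissibility says that the tables commute with restrictions. In (A) we take $M_y$ to be the subalgebra generated by $e(L_y)$, so that the tables are zero wherever $e$ is. A certificate exists iff this local problem has a nonzero solution.

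For each connected subcomplex $\mathcal T$ of types with a nontrivial list, fix a cover $\widehat{\mathcal T}$ for this problem. It is a simple instance with a nontrivial list system. Call these finitely many instances the *test instances* of $\Sigma$.

**Theorem 2.** *If every test instance has a certificate, then a nonzero solution of any ranked instance can be found in polynomial time, if one exists. In particular, repair checking is in PTIME.*

*Proof.* Let $L$ be a nontrivial list system on a ranked instance $J$. Take a component with a nontrivial list, and let $\mathcal T$ be its complex of types. Lemma 1(b) computes a certificate on this component in polynomial time. We extend it by zero to $J$.

Algorithm 1 takes a list system with at most $\ell$ nonzero values per list. It returns either a nonzero solution, possibly outside the lists, or *none*. The answer *none* must imply that there is no nonzero solution within the lists.

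We write $L-(y,d)$ for the result of deleting $d$ from $L_y$, together with all values at cells in the star of $y$ that restrict to it.

**Algorithm 1.** $\mathrm{Extend}_\ell(J,L)$

1. If $L$ is trivial, return *none*. Otherwise compute a certificate.
2. For a certificate (A), choose $(y,d)$ with $e(y,d)\ne0$. Use Fact 2 to seek a solution within $M$ taking the value $e(y,d)$ at $y$. Return it if it exists. Otherwise return $\mathrm{Extend}_\ell(J,L-(y,d))$.
3. For a certificate (B), call it $g_k$ and choose $(y,\mathbf b,d)$ in its support. For $j=k-1,\dots,1$:
   - Let $J_j$ be $L^j$, forced to $0$ on tuples with a zero or a repeated entry, and on the cells $(y,\mathbf a)$ with $a_1=d$.
   - Give $(x,\mathbf a)$ the list of the values $g_{j+1}(x,\mathbf a,a)$, for $a\in L_x$, that are permitted in $J_j$.
   - Run $\mathrm{Extend}_{\ell-1}$ on $J_j$ with these lists, and call the result $g_j$.
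   - If $g_j$ is *none*, choose $(x,\mathbf a,a)$ in the support of $g_{j+1}$, taking $(y,\mathbf b,d)$ when $j=k-1$. Return $\mathrm{Extend}_\ell(J,L-(x,a))$.
4. Let $L^+$ be the image of $g_1$, and let $L^-_x=\{a\in L_x:g_1(x,a)=0\}$. Run $\mathrm{Extend}_\ell$ on $(J,L^+)$ and on $(J,L^-)$. Return a solution if either call does, and *none* otherwise.

The lists in step 3 have at most $\ell-1$ nonzero values. They are $\{0\}$ if $a_1=0$, and otherwise both $a=0$ and $a=a_1$ give $0$.

For correctness, let $s$ be a nonzero solution within $L$. In step 2, if $s(y)=d$, then $es$ is a solution of the kind sought. So the deletion is safe.

In step 3, suppose that $s$ uses the value about to be deleted. Then

$$(x,\mathbf a)\mapsto g_{j+1}(x,\mathbf a,s(x))$$

is a nonzero solution of $J_j$ within its lists. The condition at $a_1=d$ is inherited from $g_{j+1}$ when $j<k-1$. When $j=k-1$, it holds because $s(y)=d$ repeats an entry. This contradicts the answer *none*.

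In step 4, either $g_1s$ is a nonzero solution within $L^+$, or $s$ lies within $L^-$.

For the running time, let $\|L\|$ be the total number of nonzero listed values. Deletions decrease it. In step 4 we have $\|L^+\|+\|L^-\|\le\|L\|$. Both terms are positive, since $g_1\neq0$ and $g_1(y,d)=0$. Hence there are $O(\|L\|)$ calls at level $\ell$.

Each of them does polynomial work and makes at most $N$ calls at level $\ell-1$, on ranked instances larger by a constant factor. By induction on $\ell<N$, the time is polynomial. Starting with all values listed proves the theorem. ∎

**Theorem 3 (Dichotomy).** *For every finite set $\Sigma$ of guarded existential-free dependencies, repair checking is in PTIME if $\Sigma$ has the fixed-point property, and coNP-complete otherwise. There is an algorithm that, given $\Sigma$, outputs one of the two complexity statements that holds.*

*Proof.* Combine Theorem 1, Lemma 4 and Theorem 2. For the algorithm, compute the test instances and search each for a certificate. If all have one, Theorem 2 applies. Otherwise Lemma 4 and Theorem 1 apply. ∎

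A query is *AR-entailed* if it holds in every repair, and *IAR-entailed* if it holds in their intersection.

**Corollary 1.** *If $\Sigma$ has the fixed-point property, a repair can be computed in polynomial time. Moreover, AR- and IAR-entailment of every fixed safe Boolean union of conjunctive queries with inequalities are in coNP.*

*Proof.* Start with the empty database and extend it repeatedly by Theorem 2. For entailment, argue as Marconi and Rosati do. For AR, guess a repair that falsifies the query. For IAR, guess for each image of the query a repair that does not contain it. ∎

**Corollary 2.** *For every finite guarded existential-free $\Sigma$, recoverability is in PTIME or is NP-complete under polynomial-time Turing reductions.*

*Proof.* Add a new nullary atom $\mathit{Go}$ to every body. For each predicate $R$, add $R(\mathbf x)\to\mathit{Go}$ and $\mathit{Go}\wedge R^\circ(\mathbf x)\to R(\mathbf x)$, with $R^\circ$ new. Theorem 3 applies to the resulting set $\Sigma'$.

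A set $D'$ is recoverable from $D$ iff its circled copy $D'^\circ$ is not a $\Sigma'$-repair of $D'^\circ\cup D\cup\{\mathit{Go}\}$.

Conversely, a consistent candidate fails to be a $\Sigma'$-repair iff one of the following holds:

- a circled fact can be added alone;
- $\mathit{Go}$ is absent but available, and the facts named by the circled facts are recoverable;
- $\mathit{Go}$ is present, and the facts over the original predicates are recoverable together with one more available fact.

So the two problems are Turing equivalent. ∎

## 7. Repair checking in larger classes

We need two more known results.

The first is Ladner's (1975) construction, which selects inputs by length. Assume PTIME $\ne$ NP, and let $\mathsf Q$ be an NP-complete problem on structures with domain $\{1,\dots,n\}$ over a fixed signature. Then there is a set $S$ of integers, decidable in time polynomial in $n$, such that the set $\mathsf Q_S$ of positive instances with $n\in S$ is neither in PTIME nor NP-hard.

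The second is the simulation of Turing machines in Datalog (see Dantsin et al., 2001). For every set of integers decidable in time polynomial in $n$, some positive Datalog program over $\mathit{Min},\mathit{Max},\mathit{Succ}$ derives a nullary goal on the $n$-element successor structure iff $n$ is in the set.

**Theorem 4.** *If PTIME $\ne$ NP, each of the following classes contains a set for which repair checking is neither in PTIME nor coNP-hard:*

*(i) weakly acyclic TGDs together with EGDs;*

*(ii) existential-free dependencies;*

*(iii) guarded dependencies, with inequalities allowed in existential heads.*

*Proof.* In each case we show that failing to be a repair is equivalent to some $\mathsf Q_S$. We may assume that $D'\subseteq D$ is consistent. Elements of $\mathit{Pt}$ are called *points*.

(i) Let $\mathsf Q$ be list colouring of graphs with $n$ vertices and colours from $\{1,\dots,n\}$. Let the program $\Pi$ derive $\mathit{Acc}$ iff $n\in S$. The *base* predicates are $\mathit{Min},\mathit{Max},\mathit{Succ},E$.

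Take EGDs saying that $\mathit{Min}$ and $\mathit{Max}$ have at most one element, and that $\mathit{Succ}$ is functional and injective. Take also EGDs saying that $\mathit{Succ}(x,y)$ implies $x=y$ when $\mathit{Min}(y)$ or $\mathit{Max}(x)$ holds. Add

$$\mathit{Go}\wedge\mathit{Min}(x)\to\mathit{Pt}(x),\quad \mathit{Pt}(x)\wedge\mathit{Succ}(x,y)\to\mathit{Pt}(y),\quad \mathit{Pt}(x)\wedge\mathit{Max}(x)\to\mathit{Ready},$$

$$\mathit{Acc}\wedge\mathit{Pt}(x)\to\exists c\,\mathit{Col}(x,c),$$

$$\mathit{Pt}(x)\wedge\mathit{Pt}(y)\wedge\mathit{Pt}(c)\wedge E(x,y)\wedge\mathit{Col}(x,c)\wedge\mathit{Col}(y,c)\to x=y.$$

Add the rules of $\Pi$, with $\mathit{Ready}$ in each body and all variables restricted to points. Finally, let every non-base atom imply $\mathit{Go}$. Existential variables occur only in $\mathit{Col}$, and no TGD copies a value out of $\mathit{Col}$. So the set is weakly acyclic.

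Suppose that $\mathit{Go}\in D'$. Any new $\mathit{Col}$-fact of a consistent extension can be added alone. If an extension has no new $\mathit{Col}$-fact, we can add any one of its new facts and close under the existential-free TGDs. Trying each fact therefore decides this case in polynomial time.

Otherwise $D'$ has only base facts, and any new base fact of a consistent extension can be added alone. If no base fact can be added, every proper consistent extension contains the closure $F$ of $D'\cup\{\mathit{Go}\}$ under the existential-free TGDs. The answer is immediate if $F\not\subseteq D$, if $\mathit{Acc}\notin F$, or if $F$ has just one point.

In the remaining case, the points of $F$ form a successor structure of size $n\in S$. An extension exists iff the list-colouring instance described by $E$ and the $\mathit{Col}$-facts of $D$ is solvable. Here loops are ignored, and a point with an available colour that is not a point is made isolated and given a full list. This reduces the problem to $\mathsf Q_S$.

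Conversely, an instance with $n\in S$ is encoded by its base facts $D'$, with $D$ consisting of $F$ and the lists. Instances with $n\notin S$ are mapped to a fixed repair.

(ii) Use list 3-colouring. Replace $\mathit{Col}$ by unary predicates $C_1,C_2,C_3$, and the existential head by their disjunction. Use one colouring EGD for each $C_i$. The proof is unchanged.

(iii) Use list 3-colouring, and let $\Pi$ derive $\mathit{Rej}$ iff $n\notin S$. Give each derived predicate $R$ a partner $\bar R$. Let $\mathit{Tup}$ have positive arity at least as large as all their arities. Let $\Lambda$ consist of the following rules, with $\mathit{Go}$ added to every body:

$$\mathit{Go}\to\exists x\,\mathit{Min}(x),\qquad \mathit{Min}(x)\to\mathit{Pt}(x)\wedge\mathit{Tup}(x,\dots,x),\qquad \mathit{Pt}(x)\to\mathit{Le}(x,x),$$

$$\mathit{Le}(x,y)\to\mathit{Max}(y)\vee\exists z\,(\mathit{Succ}(y,z)\wedge\mathit{Le}(x,z)\wedge z\ne x),$$

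$$\mathit{Tup}(\mathbf x)\to\mathit{Max}(x_i)\vee\exists y\,(\mathit{Succ}(x_i,y)\wedge\mathit{Tup}(\mathbf x[x_i/y]))\quad\text{for each }i,$$

$$\mathit{Tup}(\mathbf x)\to R(x_1,\dots,x_j)\vee\bar R(x_1,\dots,x_j)\quad\text{for each derived }j\text{-ary }R.$$

Let $\varphi$ be the union of Boolean conjunctive queries with inequalities that detects any of the following:

- two minima or two maxima;
- a failure of functionality or injectivity of $\mathit{Succ}$;
- a $\mathit{Succ}$-edge into a minimum or out of a maximum;
- the fact $\mathit{Rej}$;
- the body of a rule of $\Pi$ together with the partner of its head.

Suppose that $\mathit{Go}$ and $\Lambda$ hold and $\varphi$ fails. Following successors from any point reaches the maximum, so all points lie on one path from minimum to maximum. Every tuple on this path satisfies $R$ or $\bar R$. The relations $R$ are therefore closed under $\Pi$ there, and the number $n$ of elements of the path is in $S$. Conversely, for $n\in S$ such a database is computable in polynomial time from the least fixpoint of $\Pi$.

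Add to $\Lambda$ the following guarded dependencies, for distinct $i,j,k$:

$$C_i(x)\to\mathit{Go}\vee C_j(x)\vee C_k(x),\quad C_i(x)\wedge C_j(x)\to\varphi,\quad \mathit{Go}\wedge C_i(x)\wedge C_j(x)\to\bot,$$

$$\mathit{Go}\wedge\mathit{Pt}(x)\to C_1(x)\vee C_2(x)\vee C_3(x),\qquad \mathit{Go}\wedge E(x,y)\wedge C_i(x)\wedge C_i(y)\to\bot.$$

If $\mathit{Go}\in D'$, any new colour or $E$-fact of a consistent extension can be added alone. Once these facts are fixed, consistent extensions are closed under union. The largest is found in polynomial time by repeatedly deleting unsupported facts.

If $\mathit{Go}\notin D'$, every fact other than $\mathit{Go}$ and the colours can be added alone. So assume that $D$ and $D'$ agree on those facts. There are three cases.

- If $D'$ contains a colour, then some element has two colours, $\varphi$ holds, and $\mathit{Go}$ cannot be added. We can test each element separately.
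- If $D'$ has no colours and no element has two colours in $D$, it suffices to try adding $\mathit{Go}$ and the available colours of the points.
- Otherwise, $D'$ has no colours and some element has two available. If $\varphi$ holds, both can be added. If $\varphi$ fails, an extension exists iff $\mathit{Go}\in D$, the database $D'\cup\{\mathit{Go}\}$ satisfies $\Lambda$, and the points can be coloured from their lists.

Padding the last instance to the $n$ elements of the path reduces the problem to $\mathsf Q_S$. The databases constructed for $n\in S$ give the converse reduction. ∎

## 8. Conclusions

Table 1 summarizes the results. The negative entries assume PTIME $\ne$ NP.

| Dependencies | Repair checking for a fixed set |
|---|---|
| Guarded and existential-free | In PTIME or coNP-complete, effectively |
| Existential-free | No dichotomy |
| Guarded | No dichotomy |
| Weakly acyclic TGDs with EGDs | No dichotomy |

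*Table 1: Data complexity of repair checking under tuple deletion.*

Three questions remain open here. The guarded counterexample uses inequalities in existential heads, so it does not settle guarded TGDs. The classification algorithm searches through Ramsey witnesses, and we give no useful bound on its running time. Finally, Corollary 1 only bounds the complexity of AR- and IAR-entailment, and does not classify those problems.
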